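\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf A Lag-Two Hiemstra-Jones Test: Granger Causality in Reversible Markov Chains Is Testable without Smoothness or Mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
The Hiemstra-Jones test rests on an identity between correlation integrals that Granger non-causality does not imply. Bai et al.\ (2017) introduced fixed-lag versions of these integrals and left open which relationship should be tested instead. We answer this question when the target series is a reversible Markov chain. Non-causality is then equivalent to a family of inequalities, at one fixed bandwidth, whose right side is the correlation integral at lag two. The resulting test keeps its level at every sample size, in every dimension and under arbitrary feedback, with no smoothness, moment or mixing condition. It is also consistent against every ergodic alternative in the model. We characterize all the alternatives with densities that any valid test can detect. We also find the exact local power envelope, which lies at the scale $n^{-1/4}$ and is attained by a lag-two statistic. For general Markov chains with irreversibility at most $\delta$, the detection boundary is $n^{-1/4}+\delta$.

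\medskip
\noindent{\bf Keywords:}\quad Conditional independence, Hiemstra-Jones test, Nonlinear Granger causality, Power envelope, Reversibility.

\section{Introduction}

Granger (1969) calls $\{Y_t\}$ a cause of $\{X_t\}$ when the past of $Y$ says something about the next value of $X$ that the past of $X$ does not. In a linear autoregression this is a statement about finitely many coefficients. Outside that model it is a statement about conditional independence, and the best known procedure is that of Hiemstra and Jones (1994), the HJ test. It requires no model and only counts pairs of observations within a fixed distance $e$ of each other.

Diks and Panchenko (2005, 2006) showed that the relationship behind the HJ test can fail when there is no causality. Their remedy reweights the pairs and lets $e$ tend to zero. Bai et al.\ (2017) kept $e$ fixed. They observed that the probabilities involved depend on the time lag $l$ between the members of a pair, and built a test for each $l$. They left open the problem of finding a relationship that properly describes non-causality.

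Later work has shown why this is hard. For i.i.d.\ data with a continuous conditioning variable, no valid test of conditional independence has power above its level (Shah and Peters, 2020). Even pointwise asymptotic level is incompatible with consistency against all alternatives (Sutherland, 2026; see also Boeken et al., 2026). Positive results therefore assume that a conditional law is smooth (Su and White, 2008; Neykov et al., 2021), known (Cand\`es et al., 2018) or stochastically monotone (Hore et al., 2025). For time series, the recent test of Shi and Shah (2026) allows nonstationarity and has root-$n$ local power. Its level is asymptotic, and depends on weak dependence and on regression estimates that are stable and converge fast enough.

In this paper we show that the fixed lag of Bai et al.\ offers another route. If $X$ is a reversible Markov chain, then $X_{t-1}$ and $X_{t+1}$ are independent draws from the same conditional law given $X_t$. Every state that is visited thus comes with an exact replicate, even if no state is visited twice. Reversible chains include i.i.d.\ sequences, scalar Gaussian AR(1) processes, Markov chains with a symmetric copula, Metropolis chains and gradient diffusions. They also include stationary scalar diffusions observed at any fixed interval (Hansen and Scheinkman, 1995). The class is invariant under all measurable relabellings of the state space, so it implies no smoothness or monotonicity. To our knowledge, ours is the first test of Granger non-causality that has finite-sample level and universal consistency in a continuous-state model with this invariance.

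Several ingredients are known. The lag-two covariance of a reversible chain is the variance of a conditional mean, a fact familiar in Markov chain Monte Carlo (Liu et al., 1994). Besag and Clifford (1989) obtain exchangeable copies by running a known chain backward and forward. Forward and backward martingales were combined by Lyons and Zheng (1988), and in discrete time by Naor et al.\ (2006). Time reversal has also been used to protect linear Granger tests against measurement noise (Winkler et al., 2016). Other borrowed techniques are credited where they appear.

Section 2 reviews the HJ relationship. Section 3 gives the new relationship and the test. Section 4 determines what any valid test can detect, and how well. Section 5 treats Gaussian autoregressions, and Section 6 concludes. The proofs are in the Appendix.

\section{The Hiemstra-Jones Relationship}

Throughout, $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is strictly stationary with values in $\R^d\times\R^{d'}$, and $Z_{\le t}=(Z_t,Z_{t-1},\dots)$. A test $\psi_n$ is a Borel function of $Z_0,\dots,Z_{n+1}$ with values in $[0,1]$. It has level $\alpha\in(0,1)$ on a class of laws if $E_P\psi_n\le\alpha$ for every $P$ in the class. A sequence of tests has asymptotic level $\alpha$ if $\limsup_n\sup_PE_P\psi_n\le\alpha$. We write $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

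\begin{definition}
$Y$ does not Granger cause $X$ if $X_{t+1}$ and $Y_{\le t}$ are conditionally independent given $X_{\le t}$.
\end{definition}

We use the same definition for a target in any standard Borel space. For scalar series with lead and lag lengths one, the HJ relationship is
\begin{multline}\label{HJ}
\Pr\big(|X_t-X_s|<e\ \big|\ |X_{t-1}-X_{s-1}|<e,\ |Y_{t-1}-Y_{s-1}|<e\big)\\
=\Pr\big(|X_t-X_s|<e\ \big|\ |X_{t-1}-X_{s-1}|<e\big).
\end{multline}
Hiemstra and Jones average over all pairs $(t,s)$, while Bai et al.\ fix $l=s-t$.

Fixing the lag does not by itself make (\ref{HJ}) a consequence of non-causality. Let $X$ be i.i.d.\ $N(0,1)$, $l\ge2$ and $Y_t=X_{t-l+1}$. Then $Y$ does not cause $X$. The condition on $Y$ reads $|X_{t-l}-X_t|<e$, and the condition on $X$ is independent of the other two events. With $u(x)=\Pr(|X_0-x|<e)$, the left side of (\ref{HJ}) therefore exceeds the right side by $\operatorname{Var}u(X_0)/Eu(X_0)>0$.

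Some restriction on $X$ is in fact unavoidable. Call a law \emph{regular} if, for every $n$, the conditional law of $(X_0,\dots,X_n)$ given $(Y_0,\dots,Y_n)$ almost surely has a Lebesgue density. The following is a time series form of the theorem of Shah and Peters (2020).

\begin{proposition}\label{nogo}
Suppose that $\psi_n$ has level $\alpha$ on the laws under which $X$ is a Markov chain and $Y$ does not Granger cause $X$. Then $E_Q\psi_n\le\alpha$ for every regular $Q$.
\end{proposition}

\section{A New Relationship and a New Test}

All Markov chains below are stationary and of first order. A chain $S$ is \emph{reversible} if $(S_0,S_1)$ and $(S_1,S_0)$ have the same law.

\begin{definition}
$\cP_0$ is the set of laws of $(X,Y)$ under which $X$ is a reversible Markov chain and $Y$ does not Granger cause $X$.

$\cP$ is the set of laws of $(X,Y)$ that arise from a stationary pair $(S,Y)$ in which $S$ is a reversible Markov chain on a standard Borel space, $Y$ does not Granger cause $S$, and $X_t$ is a fixed Borel function of $S_t$.
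\end{definition}

The null hypothesis is $\cP_0$. It places no restriction on how $Y$ responds to $X$ or to its own past. Our test is valid on the larger class $\cP$, which has two useful features.

First, independent noise can be added to the state $S$. So measurement error or rounding of the target does not produce spurious rejections.

Second, $\cP$ contains every non-causal law whose target is a function of a reversible chain $S$. An example is stochastic volatility with Gaussian AR(1) log-volatility and no leverage. To see this, take $S$ and $Y$ conditionally independent given $X$. By non-causality, the law of $Y_{\le t}$ given all of $S$ depends only on $X_{\le t}$, so $Y$ does not cause $S$.

Fix any $e>0$, and put
\[
k(x,x')=\prod_{i=1}^d\big(1-|x_i-x_i'|/e\big)_+ .
\]
For $d=1$ this is the HJ indicator averaged over bandwidths in $(0,e)$. Let $\phi(x)\in L^2(\R^d)$ be $e^{-d/2}$ times the indicator of the cube of side $e$ centered at $x$. Then $k(x,x')=\ip{\phi(x)}{\phi(x')}$. From now on $\|\cdot\|$ denotes a Hilbert norm.

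A \emph{labelling} $A$ is a Borel function of finitely many coordinates of $Z_{\le0}$ that takes finitely many values. Its value on $Z_{\le t}$ is denoted by $A_t$. With $Z'$ an independent copy of $Z$, define
\begin{align*}
C(A)&=\sum_a\Pr(A_0=a)\,E\big[k(X_1,X_1')\mid A_0=A_0'=a\big],\\
C^{(2)}&=E\,k(X_{-1},X_1),\qquad\qquad \Delta=\sup_AC(A)-C^{(2)} .
\end{align*}
The quantity $C(A)$ plays the role of the left side of (\ref{HJ}). It weights a group of similar pasts by its probability and not by the square of its probability, in the spirit of Diks and Panchenko (2006). The main change is on the right side. For $d=1$, in the notation of Bai et al.,
\[
C^{(2)}=\frac1e\int_0^eC_4(1,r;2)\,dr ,
\]
which involves no conditioning at all. Finally, put
\[
\mu_t=E[\phi(X_{t+1})\mid Z_{\le t}],\qquad m_t=E[\phi(X_{t+1})\mid X_t].
\]

\begin{theorem}\label{rel}
(a) Every law in $\cP$ satisfies
\begin{equation}\label{new}
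C(A)\le C^{(2)}\quad\text{for all labellings }A.
\end{equation}
(b) If $X$ is a reversible Markov chain, then $\Delta=E\|\mu_0-m_0\|^2$, and (\ref{new}) holds if and only if $Y$ does not Granger cause $X$.
\end{theorem}

In case (b), $\Delta$ is the numerator of the kernel partial correlation of Huang et al.\ (2022). Reversibility makes the term that is subtracted an ordinary expectation.

To test (\ref{new}), compute $A_1,\dots,A_n$, replacing observations before time $0$ by zero. Let $N_a$ be the number of $t$ with $A_t=a$. Summing over the labels that occur, we propose
\begin{equation}\label{stat}
T_n=\sum_a\frac1{N_a}\sum_{s,t:\,A_s=A_t=a}k(X_{s+1},X_{t+1})-\sum_{t=1}^nk(X_{t-1},X_{t+1})-2\sum_a(1+\log N_a).
\end{equation}
The null hypothesis is rejected if $T_n>\sqrt{8n\log(1/\alpha)}$.

\begin{theorem}\label{test}
(a) For every $n$, $e$ and labelling, this test has level $\alpha$ on $\cP$.

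(b) Let $A^{(1)},A^{(2)},\dots$ be labellings, each a function of the next, that together generate $\sigma(Z_{\le0})$. Suppose that $A^{(n)}$ takes $o(n)$ values and is used at sample size $n$. If $Z$ is ergodic, then $\liminf T_n/n\ge\Delta$ almost surely. In particular, the power tends to one whenever $Z$ is ergodic, $X$ is a reversible Markov chain and $Y$ Granger causes $X$.
\end{theorem}

Slowly refined dyadic partitions of slowly growing windows satisfy (b). With $\alpha=n^{-2}$, the Borel-Cantelli lemma shows that the test makes only finitely many errors, almost surely, under every ergodic law with a reversible Markov target.

The labelling can be replaced by any forecasting method. Let $\nu_t$ be a probability or sub-probability measure computed from $Z_0,\dots,Z_t$. Put $G_t=\int\phi\,d\nu_t$ and
\[
T_n(G)=\sum_{t=1}^n\Big(2\ip{G_t}{\phi(X_{t+1})}-\|G_t\|^2-k(X_{t-1},X_{t+1})\Big).
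\]

\begin{theorem}\label{fore}
(a) The test that rejects when $T_n(G)>\sqrt{8n\log(1/\alpha)}$ has level $\alpha$ on $\cP$.

(b) If $X$ is a reversible Markov chain, then with probability at least $1-\beta$,
\[
T_n(G)\ge\sum_{t=1}^n\|\mu_t-m_t\|^2-\sum_{t=1}^n\|\mu_t-G_t\|^2-\sqrt{32n\log(1/\beta)} .
\]
\end{theorem}

Thus a poor forecast costs power but never affects the level. None of the constants depends on $d$, $d'$ or the speed of mixing.

\section{Optimality of the Test}

\subsection{The detectable alternatives}

Inequality (\ref{new}) is one way to describe the null. Our next result shows that every moment inequality implied by the null can be tested without a mixing assumption.

\begin{theorem}\label{transfer}
Let $h(Z_0,\dots,Z_L)$ be a Borel function with values in $[0,1]$, where $1\le L\le n$, and let $s(h)=\sup_{P\in\cP}E_Ph$. For every $P\in\cP$,
\[
P\left(\frac1n\sum_{t=0}^{n-L}h(Z_t,\dots,Z_{t+L})>s(h)+8\sqrt L\Big(\frac{1+\log(1/\alpha)}n\Big)^{1/4}\right)\le\alpha .
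\]
\end{theorem}

This leads to a description of the detectable alternatives. The target need not be Markov or reversible under the alternative.

\begin{theorem}\label{dich}
(a) $\cP$ is the closure of $\cP_0$ under weak convergence.

(b) If $Q\in\cP$ is regular, every test with level $\alpha$ on $\cP_0$ has power at most $\alpha$ against $Q$.

(c) There is a single sequence of tests, each with level $\alpha$ on $\cP$, whose power tends to one against every ergodic $Q\notin\cP$.
\end{theorem}

So a regular ergodic alternative escapes detection exactly when a hidden reversible state explains it. For finite alphabets, Ryabko (2012) relates the existence of tests as in (c) to closure properties of the null.

\subsection{The local power envelope}

Let $p_0$ be the kernel of an ergodic reversible chain on $\R^d$ with stationary law $\pi$. Assume that $\pi$ and each $p_0(x,\cdot)$ have Lebesgue densities. Let $\nu$ be a law on $\R^{d'}$, and let $g$ be a Borel function such that, for all values of the free arguments,
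\[
|g|\le1,\qquad\int g(y,x,x')\,p_0(x,dx')=0,\qquad\int g(y,x,x')\,\nu(dy)=0 .
\]
For $0<\theta\le1/4$, let $Q_\theta$ be the stationary law under which $X_0\sim\pi$, each $Y_t\sim\nu$ is independent of $(X_{\le t},Y_{\le t-1})$, and
\[
\Pr(X_{t+1}\in dx'\mid Z_{\le t})=\big(1+\theta g(Y_t,X_t,x')\big)\,p_0(X_t,dx').
\]
For every $\theta$, the series $X$ alone is the chain with kernel $p_0$. The parameter $\theta$ measures the strength of causality.

Define the following elements of $L^2(\nu)$:
\[
F_t^\pm=g(\cdot,X_t,X_{t\pm1}),\qquad\Gamma_t=\int g(\cdot,X_t,x')\,g(Y_t,X_t,x')\,p_0(X_t,dx').
\]
Put $K_t=\ip{F_t^-}{F_t^+}$ and $\kappa^2=E_{Q_\theta}K_0^2$. The number $\kappa$ does not depend on $\theta$, and we assume that $\kappa>0$. The analogue of $T_n(G)$ is the lag-two statistic
\[
U_n=\sum_{t=1}^n\Big(2\theta_n\ip{\Gamma_t}{F_t^+}-\theta_n^2\|\Gamma_t\|^2-K_t\Big).
\]
Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile.

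\begin{theorem}\label{env}
Suppose that $n^{1/4}\theta_n\to c\in[0,\infty)$.

(a) Every sequence of tests with asymptotic level $\alpha$ on $\cP_0$ satisfies
\[
\limsup_nE_{Q_{\theta_n}}\psi_n\le\Phi(c^2\kappa-z_\alpha).
\]
(b) Let $\eps_n\to0$ slowly enough. The test that rejects when $U_n>z_\alpha\kappa\sqrt n$ and $|n^{-1}\sum_{t=1}^nK_t^2-\kappa^2|\le\eps_n$ has asymptotic level $\alpha$ on $\cP$, and its power tends to $\Phi(c^2\kappa-z_\alpha)$.
\end{theorem}

Under $Q_\theta$ the quantity $\Delta$ is proportional to $\theta^2$. Hence the order $\sqrt n$ of the critical value in Theorem \ref{fore} cannot be improved. As usual with a power envelope, the test in (b) is tailored to the alternative.

\subsection{Irreversible chains}

Let a Markov chain have stationary law $\pi$, kernel $p$ and time-reversed kernel $p^*$. Define its \emph{irreversibility} as
\[
\Big(\int\TV\big(p(x,\cdot),p^*(x,\cdot)\big)^2\,\pi(dx)\Big)^{1/2}.
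\]
Let $\cP_0(\delta)$ be the set of non-causal laws whose target is a Markov chain with irreversibility at most $\delta$. Then $\cP_0(0)=\cP_0$, and $\cP_0(1)$ is the class in Proposition \ref{nogo}. The next theorem covers the whole range between them.

\begin{theorem}\label{irr}
(a) If $\theta_n/(n^{-1/4}+\delta_n)\to\infty$, the test that rejects when $U_n>n\theta_n^2\kappa^2/2$ has size tending to zero on $\cP_0(\delta_n)$ and power tending to one against $Q_{\theta_n}$.

(b) If $\theta_n/(n^{-1/4}+\delta_n)\to0$, every sequence of tests with asymptotic level $\alpha$ on $\cP_0(\delta_n)$ satisfies $\limsup_nE_{Q_{\theta_n}}\psi_n\le\alpha$.
\end{theorem}

Irreversibility of a known form does no such harm. Suppose that $X$ is Markov and that the density $f$ of $(X_0,X_1)$ satisfies $f(x,x')=w(x,x')f(x',x)$ for a known function $0\le w\le W$. Multiply each term $k(X_{t-1},X_{t+1})$ in (\ref{stat}) by $w(X_t,X_{t-1})$. The critical value $(1+W)\sqrt{2n\log(1/\alpha)}$ then gives level $\alpha$ under non-causality; see Appendix A2.

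\section{Illustration}

In the first simulation design of Bai et al.\ (2017), the pairs $(X_t,Y_{t-1})$ are i.i.d.\ Gaussian with correlation $\rho$. The target is i.i.d., so Theorem \ref{test} gives consistency for every $\rho\neq0$. In a general bivariate autoregression the target is not Markov under the alternative. Even so, the explicit statistic (\ref{stat}) detects every first-order Gaussian alternative that can be detected.

\begin{theorem}\label{var}
Let $d=d'=1$, and let $Z$ be a stationary Gaussian VAR(1) process with nonsingular innovation covariance. Let $\gamma$ be the autocovariance function of $X$, and let $\sigma^2=\operatorname{Var}(X_1\mid Z_{\le0})$. If
\begin{equation}\label{crit}
\sigma^2<\gamma(0)-\gamma(2),
\end{equation}
the test in Theorem \ref{test}(b) is consistent for every $e$. If (\ref{crit}) fails, no test with level $\alpha$ on $\cP_0$ has power above $\alpha$, at any sample size.
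\end{theorem}

For example, let $X_{t+1}=aX_t+bY_t+\eps_{t+1}$, where $b\ne0$ and $Y$ is a Gaussian AR(1) process independent of the noise. Then $X$ is the sum of two independent parts, driven by the noise and by $Y$. The first contributes exactly $\sigma^2$ to $\gamma(0)-\gamma(2)$, and the second contributes a positive amount. So (\ref{crit}) always holds for such an exogenous input.

\section{Concluding Remarks}

For a reversible Markov target, the right side of the HJ relationship should be replaced by the correlation integral at lag two. This gives a test with finite-sample level and universal consistency at a fixed bandwidth. The price of assuming no smoothness is a detection boundary of order $n^{-1/4}$, and the price of unknown irreversibility $\delta$ is a further term $\delta$.

The method has limits. A rejection shows that the law lies outside $\cP$, so reading it as causality requires grounds for the model of the target. We make no claim for ARCH targets or for general chains of higher order. The critical value in Theorem \ref{test} is conservative, and the constants $s(h)$ behind Theorem \ref{dich}(c) are not explicit. It would be useful to find an explicit complete list of inequalities for $\cP$.

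\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Sums without limits run over $t=1,\dots,n$.

\subsection*{A1: Three martingale lemmas}

\begin{lemma}\label{hoef}
Let $M_1,\dots,M_r$ each be a sum of $n$ martingale differences, possibly for different filtrations. Suppose that each increment of $M_i$ lies, given its past, in an interval of length $b_i$. With $b=\sum_ib_i$,
\[
\Pr\Big(\sum_iM_i>b\sqrt{n\log(1/\alpha)/2}\Big)\le\alpha .
\]
\end{lemma}

\begin{proof}
Hoeffding's (1963) lemma gives $E\exp(\lambda M_i)\le\exp(n\lambda^2b_i^2/8)$. H\"older's inequality with exponents $b/b_i$ gives $E\exp(\lambda\sum_iM_i)\le\exp(n\lambda^2b^2/8)$. Apply Markov's inequality and optimize over $\lambda$.
\end{proof}

\begin{lemma}\label{clt}
Let $\zeta_t=\zeta_{n,t}$ be a uniformly bounded martingale difference array with finite rows, and let $\kappa>0$.

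(a) If $n^{-1}$ times the row sum of squares tends to $\kappa^2$ in probability, then $n^{-1/2}$ times the row sum tends in law to $N(0,\kappa^2)$.

(b) Without that assumption, for every $z$ and every positive sequence $\eps_n\to0$,
\[
\limsup_n\Pr\Big(\sum\zeta_t\ge(z\kappa-\eps_n)\sqrt n,\ \ \big|n^{-1}\sum\zeta_t^2-\kappa^2\big|\le\eps_n\Big)\le1-\Phi(z).
\]
\end{lemma}

\begin{proof}
Part (a) is a case of Theorem 2.3 of McLeish (1974). For (b), continue each row after time $n$ with independent signs. Let $\tau_-$ be the first time that the sum of squares reaches $n(\kappa^2-\eps_n)$, and $\tau_+$ the first time that it exceeds $n(\kappa^2+\eps_n)$. Both are bounded stopping times, and $\tau_-\le n\le\tau_+$ on the event in question. Part (a) applies to the sum stopped at $\tau_-$. The sum of squares over $(\tau_-,\tau_+]$ is at most $2n\eps_n+O(1)$. By Doob's inequality, the partial sums move by $o_P(\sqrt n)$ on this interval.
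\end{proof}

The next identity underlies all our lag-two tests.

\begin{lemma}\label{dec}
Let $S$ be a Markov chain that is not Granger caused by $Y$, and let $X_t$ be a function of $S_t$. Let $F_t^\pm=f^\pm(X_t,X_{t\pm1})$ and $G_t$ be bounded elements of a separable Hilbert space, where $G_t$ is a function of $Z_{\le t}$. Put $m_t^\pm=E[F_t^\pm\mid S_t]$. Then
\begin{multline}\label{id}
\sum\Big(2\ip{G_t}{F_t^+}-\|G_t\|^2-\ip{F_t^-}{F_t^+}\Big)\\
=-\sum\|G_t-m_t^+\|^2+\sum\ip{m_t^+}{m_t^+-m_t^-}+M^+-M^-,
\end{multline}
where
\[
M^+=\sum\ip{2G_t-F_t^-}{F_t^+-m_t^+},\qquad M^-=\sum\ip{m_t^+}{F_t^--m_t^-}.
\]
The terms of $M^+$ are martingale differences in increasing time, and those of $M^-$ are martingale differences in decreasing time. If $S$ is reversible and $f^+=f^-$, then $m_t^+=m_t^-$.
\end{lemma}

\begin{proof}
Expanding the inner products gives (\ref{id}) term by term. By non-causality and the Markov property, $E[F_t^+\mid S_{\le t},Y_{\le t}]=m_t^+$. The factor $2G_t-F_t^-$ is a function of $(S_{\le t},Y_{\le t})$, which proves the claim about $M^+$. The $t$-th term of $M^-$ is a function of $(S_{t-1},S_t)$ alone. The reversed chain is Markov, so this term has mean zero given $S_t,S_{t+1},\dots$. The last claim holds because $(S_t,S_{t+1})$ and $(S_t,S_{t-1})$ then have the same law.
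\end{proof}

Since $Y$ does not enter $M^-$, feedback from $X$ to $Y$ causes no difficulty.

\subsection*{A2: Proofs of Theorems \ref{rel}--\ref{fore}}

\begin{proof}[Proof of Theorem \ref{rel}]
We have $C(A)=E\|E[\phi(X_1)\mid A_0]\|^2$. By Jensen's inequality and martingale convergence,
\begin{equation}\label{sup}
\sup_AC(A)=E\|\mu_0\|^2,
\end{equation}
and this is the limit of $C(A^{(j)})$ along any nested generating sequence.

For a law in $\cP$, put $v=E[\phi(X_1)\mid S_0]$. Given $S_0$, the states $S_{-1}$ and $S_1$ are i.i.d., so $C^{(2)}=E\|v\|^2$. Non-causality gives $\mu_0=E[v\mid Z_{\le0}]$. Part (a) follows from Jensen's inequality.

In case (b), the same argument gives $C^{(2)}=E\|m_0\|^2$. Since $m_0=E[\mu_0\mid X_0]$, we obtain $\Delta=E\|\mu_0-m_0\|^2$. The map $\nu\mapsto\int\phi\,d\nu$ is convolution with a multiple of the indicator of a cube. The Fourier transform of that indicator is nonzero on a dense set, so the map is injective. Hence $\Delta=0$ if and only if the law of $X_1$ given $Z_{\le0}$ equals its law given $X_0$. For Markov $X$, this is non-causality.
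\end{proof}

\begin{proof}[Proof of Theorem \ref{fore}]
Apply Lemma \ref{dec} with $F_t^\pm=\phi(X_{t\pm1})$. Under $\cP$ it gives $T_n(G)\le M^+-M^-$. Since $0\le k\le1$, for every $x$ we have
\[
\ip{2G_t-F_t^-}{\phi(x)}\in[-1,2],\qquad\ip{m_t^+}{\phi(x)}\in[0,1].
\]
Lemma \ref{hoef} with $b=3+1$ proves (a).

For (b), direct expansion gives
\[
T_n(G)=\sum\big(\|\mu_t-m_t\|^2-\|\mu_t-G_t\|^2\big)+2\sum\ip{G_t-m_t}{\phi(X_{t+1})-\mu_t}+T_n(m).
\]
The middle term is a martingale for the filtration of $Z$, with increments in intervals of length $4$. Apply Lemma \ref{dec} with $S=X$, a constant $Y$ and the forecast $m_t$. It shows that $T_n(m)$ equals a difference of two martingales, with interval lengths $3$ and $1$. Now apply Lemma \ref{hoef}, with $b=8$, to the negatives of the three martingale terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Fix a label $a$. Let $\phi_1,\dots,\phi_{N_a}$ be the values of $\phi(X_{t+1})$ at the successive times with $A_t=a$. Let $\bar\phi_i$ be the mean of the first $i$ of them, with $\bar\phi_0=0$. Then
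\[
i\|\bar\phi_i\|^2-(i-1)\|\bar\phi_{i-1}\|^2=2\ip{\bar\phi_{i-1}}{\phi_i}-\|\bar\phi_{i-1}\|^2+\frac1i\|\phi_i-\bar\phi_{i-1}\|^2 .
\]
The last term is at most $2/i$. The left side sums to $N_a\|\bar\phi_{N_a}\|^2$, which is the contribution of $a$ to the first sum in (\ref{stat}). Hence $T_n\le T_n(G)$, where $G_t$ is the mean of $\phi(X_{s+1})$ over $1\le s<t$ with $A_s=A_t$, and is zero if there is no such $s$. This forecast depends only on $Z_0,\dots,Z_t$. So (a) follows from Theorem \ref{fore}(a).

For (b), suppose that $J=o(n)$ labels occur. By concavity, the penalty in (\ref{stat}) is at most $2J(1+\log(n/J))=o(n)$. By convexity of $\|\cdot\|^2$, the first sum in (\ref{stat}) does not decrease when the labelling is refined. For $n\ge j$ it is therefore at least the same sum for $A^{(j)}$. Divided by $n$, the latter tends almost surely to $C(A^{(j)})$, by the ergodic theorem. The initial zeros affect only boundedly many of its labels. The lag-two sum divided by $n$ tends to $C^{(2)}$. Let $j\to\infty$ and use (\ref{sup}).
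\end{proof}

For the weighted test at the end of Section 4, take $S=X$ and $F_t^-=w(X_t,X_{t-1})\phi(X_{t-1})$. The assumption on $f$ gives $m_t^-=m_t^+$. The two interval lengths become $2+W$ and $W$, and the proof of the level is otherwise unchanged.

\subsection*{A3: Hidden states and the proof of Proposition \ref{nogo}}

The idea of storing information in the trailing digits of the conditioning variable is taken from Shah and Peters (2020).

\begin{lemma}\label{hide}
Let $(S,Y)$ be stationary. Suppose that $S$ is a Markov chain on a standard Borel space, has irreversibility at most $\delta$, and is not Granger caused by $Y$. Let $X_t$ be a function of $S_t$, and let $Q$ be the law of $(X,Y)$. Then $Q$ is a weak limit of laws in $\cP_0(\delta)$. If $Q$ is regular, then $E_Q\psi_n\le\sup_{P\in\cP_0(\delta)}E_P\psi_n$ for every test $\psi_n$.
\end{lemma}

\begin{proof}
Add to $S_t$ an i.i.d.\ uniform coordinate independent of $(S,Y)$. This preserves the hypotheses, and makes the states at different times almost surely distinct. Let $\iota$ be a Borel injection of the state space into $[0,1)^d$. For $r>0$, let $[x]$ be the lower corner of the cell of the grid $r\mathbb Z^d$ that contains $x$. For a Borel bijection $\Pi$ of $[0,1)^d$, put
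\[
\tilde X_t=[X_t]+r\,\Pi(\iota(S_t)).
\]
This is an injective Borel function of $S_t$, so the law of $(\tilde X,Y)$ lies in $\cP_0(\delta)$. Each coordinate of $\tilde X_t-X_t$ is at most $r$ in absolute value. This proves the first claim.

Now choose $\Pi$ at random, independently of everything else. Cut $[0,1)^d$ into $J$ congruent cubes, permute them uniformly, and apply an independent uniform cyclic translation within each. As $J\to\infty$, the points $\iota(S_0),\dots,\iota(S_{n+1})$ lie in distinct cubes with probability tending to one. Given $(S,Y)$ in this event, their images are distributed as i.i.d.\ uniform points conditioned to lie in distinct cubes. That law is within $(n+2)^2/J$ of the i.i.d.\ law in total variation.

Hence the law of the sample, averaged over $\Pi$, converges in total variation to that of $([X_t]+rV_t,Y_t)_{0\le t\le n+1}$, where the $V_t$ are i.i.d.\ uniform and independent of $Z$. If $Q$ is regular, this law is obtained by averaging the conditional density of the $X$'s given the $Y$'s over the grid cells. Cell averages of an integrable function converge to it in $L^1$ as $r\to0$. So the law of the sample under $Q$ is a total variation limit of mixtures of sample laws from $\cP_0(\delta)$, and the second claim follows.
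\end{proof}

Proposition \ref{nogo} is the case $S_t=Z_{\le t}$ and $\delta=1$. \hfill$\Box$

\subsection*{A4: Proof of Theorem \ref{transfer}}

We condition on the bad event and use Pinsker's inequality, as in Marton (1996). We then show that short windows of the conditioned sample resemble another member of $\cP$.

Let $\bar h$ be the average in the statement, and put $u=\{(1+\log(1/\alpha))/n\}^{1/2}$. Since $\bar h\le1$, we may assume that $8\sqrt{Lu}<1$. Then $M=\lfloor\sqrt{L/u}\rfloor$ satisfies $L\le M\le n/2$.

Let $(S,Y)$ represent $P$, and let $p$ be the kernel of $S$. Suppose that the event $\{\bar h>s(h)+8\sqrt{Lu}\}$ has probability greater than $\alpha$. Let $R$ be the law of $(S_t,Y_t)_{0\le t\le n}$ conditioned on this event. Its relative entropy with respect to the original law is at most $\log(1/\alpha)$.

\medskip
\noindent\emph{Step 1: a new reversible kernel.} Let $\mathcal G_t=\sigma(S_i,Y_i:0\le i\le t)$ and $\eta=u/\sqrt2$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give
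\begin{equation}\label{fw}
\frac1n\sum_{t=0}^{n-1}E_R\,\TV\big(R(S_{t+1}\in\cdot\mid\mathcal G_t),\,p(S_t,\cdot)\big)\le\eta .
\end{equation}
Apply the same argument to $S$ alone, in decreasing time. By reversibility,
\begin{equation}\label{bw}
\frac1n\sum_{t=0}^{n-1}E_R\,\TV\big(R(S_t\in\cdot\mid S_{t+1},\dots,S_n),\,p(S_{t+1},\cdot)\big)\le\eta .
\end{equation}
Let $q$ be the average over $0\le t<n$ of the laws of $(S_t,S_{t+1})$ under $R$. Let $\pi_0,\pi_1$ be its marginals and $q'$ its transpose. By (\ref{fw}) and (\ref{bw}),
\[
\TV(q,\pi_0\otimes p)\le\eta,\qquad\TV(q',\pi_1\otimes p)\le\eta .
\]
Write $(q+q')/2=\tilde\pi\otimes\tilde p$, where $\tilde\pi=(\pi_0+\pi_1)/2$. The kernel $\tilde p$ is reversible for $\tilde\pi$, and $\int\TV(\tilde p(s,\cdot),p(s,\cdot))\,\tilde\pi(ds)\le\eta$. Since $\pi_0\le2\tilde\pi$, (\ref{fw}) yields
\begin{equation}\label{fw2}
\frac1n\sum_{t=0}^{n-1}E_R\,\TV\big(R(S_{t+1}\in\cdot\mid\mathcal G_t),\,\tilde p(S_t,\cdot)\big)\le3\eta .
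\end{equation}

\noindent\emph{Step 2: a random window.} Let $\tau$ be independent and uniform on $\{0,\dots,n-M\}$. Let $R_M$ be the law of $(S_{\tau+i},Y_{\tau+i})_{0\le i\le M}$ under $R$. Define a second law $\tilde R_M$ sequentially. Draw $S_0$ from $\tilde\pi$. Draw each $Y_i$ from its conditional law under $R_M$ given $S_0,\dots,S_i,Y_0,\dots,Y_{i-1}$. Draw each $S_{i+1}$ from $\tilde p(S_i,\cdot)$.

The two initial laws are mixtures of the laws of $S_0,\dots,S_n$ under $R$, with weights that differ by at most $M/n$ in total variation. At each transition of $S$, the two kernels differ by at most $3\eta n/(n-M+1)\le6\eta$ on average under $R_M$. This follows from (\ref{fw2}) and the convexity of $\TV$, because the past of the window is determined by $\tau$ and the observations up to time $\tau+i$. Coupling step by step gives
\begin{equation}\label{win}
\TV(R_M,\tilde R_M)\le M/n+6M\eta .
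\end{equation}

\noindent\emph{Step 3: a member of $\cP$.} Run a two-sided stationary chain with law $\tilde\pi$ and kernel $\tilde p$. Cut time into blocks of length $M+1$, with an independent uniform phase. In each block generate $Y$ by the kernels of Step 2, using independent random numbers. The result is stationary. Each $Y_t$ is a function of $S_{\le t}$ and of variables independent of $S$, so the law of $(X,Y)$ is in $\cP$.

Each block has law $\tilde R_M$. Put $H=(M+1)^{-1}\sum_{i=0}^{M-L}h(Z_i,\dots,Z_{i+L})$. Since $h\ge0$, discarding the windows that meet two blocks gives $E_{\tilde R_M}H\le s(h)$. On the other hand, for each $i\le M-L$, the range of $\tau+i$ omits at most $M$ terms of $\bar h$. Thus
\[
E_{R_M}H\ge\Big(1-\frac L{M+1}\Big)\Big(E_R\bar h-\frac Mn\Big)\ge E_R\bar h-\frac Mn-\frac L{M+1}.
\]
Together with (\ref{win}) and $1/n\le u$, this gives
\[
E_R\bar h\le s(h)+\frac L{M+1}+7Mu\le s(h)+8\sqrt{Lu},
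\]
which contradicts the definition of $R$. \hfill$\Box$

\subsection*{A5: Proof of Theorem \ref{dich}}

Lemma \ref{hide} with $\delta=0$ gives (b), and shows that $\cP_0$ is dense in $\cP$. For (a) it remains to show that $\cP$ is closed. We describe a state by iterated conditional expectations, following the idea of Hoover and Keisler (1984).

Let $P_j\in\cP$ converge weakly to $Q$, and let $(S^j,Y^j)$, with kernel $p_j$, represent $P_j$. Let $\mathcal T$ be the countable set of formal expressions generated from symbols $f_1,\dots,f_d$ by the operations $(a,b)\mapsto ab$ and $a\mapsto pa$. In the $j$-th model, interpret $f_i$ as $\Phi$ of the $i$-th coordinate of $X$, interpret $ab$ as a product, and interpret $pa$ as the integral of $a$ against $p_j$. Each expression $a$ becomes a function $a^j$ of the state with values in $[0,1]$. Put $V^j_t=(a^j(S^j_t))_{a\in\mathcal T}$.

The space $[0,1]^{\mathcal T}$ is compact and metrizable. So along a subsequence $(V^j,X^j,Y^j)$ converges in law to a stationary process $(V,X,Y)$, where $(X,Y)$ has law $Q$. The following properties hold for each $j$ and pass to the limit:
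\begin{itemize}
\item $V_t(f_i)=\Phi(X_{t,i})$ and $V_t(ab)=V_t(a)V_t(b)$ almost surely;
\item $(V_0,V_1)$ and $(V_1,V_0)$ have the same law;
\item $E[V_1(a)D]=E[V_0(pa)D]$ for every bounded continuous function $D$ of finitely many $(V_t,Y_t)$ with $t\le0$.
\end{itemize}
The third property gives $E[V_1(a)\mid V_{\le0},Y_{\le0}]=V_0(pa)$. By the first, every nonconstant monomial in the coordinates of $V_1$ is itself a coordinate. By the Stone-Weierstrass theorem, the law of $V_1$ given $(V_{\le0},Y_{\le0})$ is therefore a function of $V_0$. Thus $V$ is a reversible Markov chain, $Y$ does not cause $V$, and $X_t$ is a function of $V_t$. Hence $Q\in\cP$.

For (c), note that $\cP$ is convex, since the index of a mixture component can be added to the state. Let $Q\notin\cP$ be stationary. Some neighborhood of $Q$, defined by finitely many bounded continuous functions of finitely many coordinates, is disjoint from $\cP$. The separating hyperplane theorem gives a linear combination $h$ of these functions with $E_Qh>s(h)$. After an affine change and a time shift, $h$ has the form required in Theorem \ref{transfer}.

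The open sets $\{Q:E_Qh>s(h)\}$ thus cover the stationary laws outside $\cP$. The space of laws is separable and metrizable, so countably many functions $h_1,h_2,\dots$ suffice. Reject if, for some $j$ whose window length satisfies $L_j\le n$, the event in Theorem \ref{transfer} occurs for $h_j$ at level $2^{-j}\alpha$. This test has level $\alpha$. By the ergodic theorem it is consistent against every ergodic $Q\notin\cP$. \hfill$\Box$

\subsection*{A6: Proof of Theorem \ref{env}}

Write $\theta=\theta_n$.

\medskip
\noindent\emph{Step 1: a least favorable null.} Let $\vartheta\le1/2$ solve $\vartheta(1-\vartheta)=\theta$, so that $\vartheta/\theta\to1$. Let $S_t=(X_t,H_t)$ be the chain with stationary law $\pi\otimes\nu$ and kernel
\[
\big(1+\vartheta g(h,x,x')\big)\big(1+\vartheta g(h',x',x)\big)\,p_0(x,dx')\,\nu(dh').
\]
Integrating first over $h'$ and then over $x'$ shows that this is a probability kernel. The product of the first two factors is symmetric in the two states, so the chain is reversible.

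Using independent random numbers, set $Y_t=H_t$ with probability
\[
\frac{1-\vartheta}{1+\vartheta g(H_t,X_t,X_{t-1})},
\]
and otherwise draw $Y_t$ afresh from $\nu$. The law $P_\theta$ of $(X,Y)$ belongs to $\cP$.

Given $(X_{\le t},H_{\le t-1},Y_{\le t-1})$, the pair $(H_t,Y_t)$ has law
\[
\nu(dy)\Big[(1-\vartheta)\,\delta_y(dh)+\vartheta\big(1+g(h,X_t,X_{t-1})\big)\nu(dh)\Big],
\]
where $\delta_y$ is a point mass. The bracket is a probability measure. Hence $Y_t\sim\nu$ is independent of these variables, as under $Q_\theta$. Now integrate $1+\vartheta g(h,X_t,x')$ against the bracket. The density of $X_{t+1}$ given $Z_{\le t}$, with respect to $p_0(X_t,\cdot)$ and evaluated at $X_{t+1}$, is
\[
1+\theta g_t+\vartheta^2K_t,\qquad\text{where } g_t=g(Y_t,X_t,X_{t+1}).
\]
So $P_\theta$ differs from $Q_\theta$ only by a lag-two term of order $\theta^2$. Both laws are regular.

\medskip
\noindent\emph{Step 2: proof of (a).} Under both laws $Z_0\sim\pi\otimes\nu$, and the conditional densities of $X_1$ given $Z_0$ differ by $O(\vartheta^2)$. The log likelihood ratio of the sample is therefore
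\[
\log\frac{dP_\theta}{dQ_\theta}=\sum\log(1+\vartheta^2\xi_t)+O(\vartheta^2),\qquad\xi_t=\frac{K_t}{1+\theta g_t}.
\]
Under $Q_\theta$ the $\xi_t$ are bounded martingale differences, because $K_t$ integrates to zero against $p_0(X_t,\cdot)$. Also $\xi_t=K_t+O(\theta)$, and the law of $X$ is fixed and ergodic. So $n^{-1}\sum\xi_t^2\to\kappa^2$ in probability.

By Lemma \ref{clt}(a) and Taylor's formula, the log likelihood ratio tends in law under $Q_\theta$ to $N(-c^4\kappa^2/2,\,c^4\kappa^2)$. Le Cam's third lemma and the Neyman-Pearson lemma (van der Vaart, 1998, Chapters 6 and 15) now show that
\[
\limsup_nE_{P_\theta}\psi_n\le\alpha\quad\text{implies}\quad\limsup_nE_{Q_\theta}\psi_n\le\Phi(c^2\kappa-z_\alpha).
\]
For $c=0$ this holds because the total variation distance tends to zero. By Lemma \ref{hide}, $E_{P_\theta}\psi_n\le\sup_{P\in\cP_0}E_P\psi_n$. This proves (a).

\medskip
\noindent\emph{Step 3: the power in (b).} Under $Q_\theta$ we have $E[F_t^+\mid Z_{\le t}]=\theta\Gamma_t$ and $\|\Gamma_t\|\le1$. Given $X_0$, the values $X_{-1}$ and $X_1$ are i.i.d.\ with law $p_0(X_0,\cdot)$. Fubini's theorem therefore gives $E\|\Gamma_0\|^2=\kappa^2$.

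The variable $\|\Gamma_t\|^2$ is a fixed function of $X_t$ plus a bounded martingale difference. So $n^{-1}\sum\|\Gamma_t\|^2\to\kappa^2$ in probability. For any sequence $\theta=\theta_n$ in $(0,1/4]$, it follows that
\begin{equation}\label{alt}
U_n=n\theta^2\big(\kappa^2+o_P(1)\big)+O_P(\theta\sqrt n)-\sum K_t .
\end{equation}
The $K_t$ are martingale differences for the filtration of $X$, so $n^{-1/2}\sum K_t$ tends in law to $N(0,\kappa^2)$. Hence $U_n/\sqrt n$ tends in law to $N(c^2\kappa^2,\kappa^2)$. Choose $\eps_n\to0$ so that $|n^{-1}\sum K_t^2-\kappa^2|\le\eps_n$ with probability tending to one under the chain $p_0$. The power then has the stated limit.

\medskip
\noindent\emph{Step 4: the level in (b).} Take any sequence of laws in $\cP$. Apply Lemma \ref{dec} with $G_t=\theta\Gamma_t$, and put
\[
\zeta_t=-\ip{F_t^-}{F_t^+-m_t^+},\qquad D=\sum\|m_t^+\|^2 .
\]
The part of $M^+$ that involves $G_t$ has variance $O(n\theta^2)=o(n)$. Thus
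\begin{equation}\label{null}
U_n=-\sum\|G_t-m_t^+\|^2+\sum\zeta_t-M^-+o_P(\sqrt n).
\end{equation}
Both martingale terms are $O_P(\sqrt n)$. Moreover, $\sum\|G_t-m_t^+\|^2\ge D/2-n\theta^2$, and $n\theta^2=O(\sqrt n)$. So the probability of rejecting while $D>n^{3/4}$ tends to zero.

On $\{D\le n^{3/4}\}$, the sum $M^-$ is unchanged if its $t$-th term is multiplied by the indicator of $\{\sum_{i=t}^n\|m_i^+\|^2\le n^{3/4}\}$. This indicator is predictable in decreasing time. The modified sum has variance at most $4n^{3/4}$, so it is $o_P(\sqrt n)$. Also $|\zeta_t+K_t|\le\|m_t^+\|$, and so on the same event $\sum\zeta_t^2=\sum K_t^2+O(n^{7/8})$.

Drop the first term on the right of (\ref{null}). Apart from an event of vanishing probability, rejection then implies the event in Lemma \ref{clt}(b), with $z=z_\alpha$ and some deterministic sequence tending to zero. The upper limit of the rejection probability is therefore at most $\alpha$. \hfill$\Box$

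\subsection*{A7: Proof of Theorem \ref{irr}}

Write $\theta=\theta_n$ and $\delta=\delta_n$.

(a) The power tends to one by (\ref{alt}), since $\sqrt n=o(n\theta^2)$. For a law in $\cP_0(\delta)$, apply Lemma \ref{dec} with $S=X$ and $G_t=\theta\Gamma_t$. Put $r_t=\|m_t^+-m_t^-\|$. Since $\|F_t^\pm\|\le1$, we have $Er_t^2\le4\delta^2$. Furthermore,
\[
\ip{m_t^+}{m_t^+-m_t^-}-\|G_t-m_t^+\|^2\le\big(\theta+\|G_t-m_t^+\|\big)r_t-\|G_t-m_t^+\|^2\le\theta r_t+r_t^2/4 .
\]
By (\ref{id}), $E\max(U_n,0)\le n(2\theta\delta+\delta^2)+O(\sqrt n)=o(n\theta^2)$, uniformly over the null. Markov's inequality completes the proof of (a).

(b) Under $Q_\theta$, the pair $S=Z$ is a Markov chain that is trivially not caused by $Y$. With respect to $p_0(x,dx')\nu(dy')$, its forward and reversed kernels have densities $1+\theta g(y,x,x')$ and $1+\theta g(y',x',x)$. Its irreversibility is thus at most $\theta$. For those $n$ with $\theta\le\delta$, Lemma \ref{hide} bounds the power by the size. Along the remaining $n$, the hypothesis forces $n^{1/4}\theta\to0$. There the proof of Theorem \ref{env}(a) applies with $c=0$. \hfill$\Box$

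\subsection*{A8: Proof of Theorem \ref{var}}

Let $\omega(v)=E(1-|N|/e)_+$ for $N\sim N(0,2v)$. This function is strictly decreasing. By (\ref{sup}), $\Delta=\omega(\sigma^2)-\omega(\gamma(0)-\gamma(2))$. So (\ref{crit}) gives $\Delta>0$, and Theorem \ref{test}(b) applies.

Now suppose that (\ref{crit}) fails. The law is regular, so by Theorem \ref{dich}(b) it suffices to show that it lies in $\cP$. We may center both series, rescale $X$, and replace $Y_t$ by its standardized residual on $X_t$. These changes affect neither (\ref{crit}) nor membership in $\cP$. Then $\operatorname{Var}Z_0=I$. If $(a_{ij})$ is the autoregressive matrix,
\[
\sigma^2=1-a_{11}^2-a_{12}^2,\qquad\gamma(0)-\gamma(2)=1-a_{11}^2-a_{12}a_{21}.
\]
Hence $a_{12}^2\le a_{12}a_{21}$. If $a_{12}=0$, the law is in $\cP_0$.

Otherwise let $\lambda=(a_{12}/a_{21})^{1/2}\in(0,1]$ and $V_t=(X_t,\lambda Y_t)$. The autoregressive matrix $B$ of $V$ is symmetric. It has spectral radius below one, so $I-B^2$ is positive definite. The covariance of $V_t$ is $\Sigma=\operatorname{diag}(1,\lambda^2)\le I$, and its innovation covariance is $\Sigma-B\Sigma B$.

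We construct a Markov chain $(V_t,R_t)$. Start with independent $V_0\sim N(0,\Sigma)$ and $R_0\sim N(0,I-\Sigma)$. At each step draw an independent $\eta_{t+1}\sim N(0,I-B^2)$. Then draw $(w_{t+1},R_{t+1})$ from the law $N(0,\Sigma-B\Sigma B)\otimes N(0,I-\Sigma)$, conditioned on
\[
w_{t+1}+R_{t+1}=BR_t+\eta_{t+1},
\]
and set $V_{t+1}=BV_t+w_{t+1}$.

Suppose that $R_t\sim N(0,I-\Sigma)$ is independent of $V_0,\dots,V_t$. Then $BR_t+\eta_{t+1}$ is also independent of them, and has law $N(0,I-B\Sigma B)$. This is the law of the sum under the product measure. So $w_{t+1}$ and $R_{t+1}$ have the stated Gaussian laws, and are independent of each other and of $V_0,\dots,V_t$. By induction, $(V,R)$ is stationary and $V$ is the required autoregression. Extend the chain to all $t\in\mathbb Z$.

Finally, put $S_t=V_t+R_t$. Then $S_{t+1}=BS_t+\eta_{t+1}$, where $\eta_{t+1}$ is independent of the whole past. So $S$ is Markov and $Y$ does not cause it. It is reversible, because $\operatorname{Var}S_t=I$ and $B$ is symmetric. The first coordinate of $R_t$ vanishes, so $X_t$ is the first coordinate of $S_t$. Hence the law of $(X,Y)$ lies in $\cP$. \hfill$\Box$

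\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z., Hui, Y., Lv, Z., Wong, W.-K. and Zhu, Z.-Z. (2017). The Hiemstra-Jones test revisited. arXiv:1701.03992.
\item Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 633--642.
\item Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.
\item Diks, C. and Panchenko, V. (2005). A note on the Hiemstra-Jones test for Granger non-causality. \emph{Stud. Nonlinear Dyn. Econom.} 9(2).
\item Diks, C. and Panchenko, V. (2006). A new statistic and practical guidelines for nonparametric Granger causality testing. \emph{J. Econ. Dyn. Control} 30, 1647--1669.
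\item Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 424--438.
\item Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 767--804.
\item Hiemstra, C. and Jones, J. D. (1994). Testing for linear and nonlinear Granger causality in the stock price-volume relation. \emph{J. Finance} 49, 1639--1664.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Hoover, D. N. and Keisler, H. J. (1984). Adapted probability distributions. \emph{Trans. Amer. Math. Soc.} 286, 159--201.
\item Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.
\item Huang, Z., Deb, N. and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. \emph{J. Mach. Learn. Res.} 23.
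\item Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81, 27--40.
\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
\item Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 857--866.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.
\item Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.} 134, 165--197.
\item Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. \emph{Ann. Statist.} 49, 2151--2177.
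\item Ryabko, D. (2012). Testing composite hypotheses about discrete ergodic processes. \emph{TEST} 21, 317--329.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\item Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.
\item Su, L. and White, H. (2008). A nonparametric Hellinger metric test for conditional independence. \emph{Econometric Theory} 24, 829--864.
\item Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Winkler, I., Panknin, D., Bartz, D., M\"uller, K.-R. and Haufe, S. (2016). Validity of time reversal for testing Granger causality. \emph{IEEE Trans. Signal Process.} 64, 2746--2760.
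\end{list}

\end{document}
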